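\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ini}{in}

\title[Zeros of low-rank Gabor measurements]
{Zeros of Low-Rank Gabor Measurements and the Least Prime Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Full spark and nonvanishing ambiguity are the rank-one and rank-$N$ cases of
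a single question: how many of the $N^2$ lifted Gabor measurements of a nonzero
matrix of rank at most $r$ can vanish?  For each fixed $r\ge2$ we show that the
answer for the best window has order $N^2/p$, where $p$ is the least prime
factor of $N$.  In rank two it is $(1+o(1))N^2/p$ for composite $N$, which
determines the asymptotic erasure threshold for finite Gabor phase retrieval.
In large prime dimensions, a single window does phase retrieval from every set
of $30N$ time--frequency shifts and determines rank-$r$ matrices from every set
of $O(r^2N)$ measurements.  The bounds hold for generic windows and for explicit
algebraic full-spark windows with a quantitative ambiguity margin.
\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$, put $\omega=e^{2\pi i/N}$, and let $p$ be the least prime factor
of $N$.  We regard vectors in $\C^N$ as $N$-periodic sequences and write
\[
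 (W_{k,\ell}f)(j)=\omega^{\ell j}f(j-k),\qquad (k,\ell)\in\Z_N^2.
\]
A window $g\ne0$ is \emph{full spark} if any $N$ of the vectors $W_\lambda g$,
$\lambda\in\Z_N^2$, are linearly independent.  It does \emph{phase retrieval
from} $\Lambda\subset\Z_N^2$ if the numbers $|\ip{x}{W_\lambda g}|$,
$\lambda\in\Lambda$, determine every $x\in\C^N$ up to a global phase.  Its
ambiguity margin and its lifted measurement operator are
\[
 \alpha(g)=\min_\lambda\frac{|\ip{g}{W_\lambda g}|}{\norm g_2^2},
 \qquad
 \mathcal Q_g(X)(\lambda)=(W_\lambda g)^*X\,W_\lambda g
 \quad(X\in\C^{N\times N}).
\]

Full-spark windows were found by Lawrence, Pfander and Walnut \cite{LPW} for
prime $N$, and by Malikiosis \cite{Mal} for all $N$.  The associated
uncertainty principle is studied in \cite{KPR}.  Bojarovska and Flinth
\cite{BF} proved that $\alpha(g)>0$ gives phase retrieval from all of
$\Z_N^2$.  Li \cite{Li} recently constructed explicit algebraic windows with
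both properties, using a perturbation which imposes full spark and keeps a
fixed part of the margin.  There the two properties do separate jobs: full
spark protects linear reconstruction against erasures, while phase retrieval
uses all $N^2$ intensities \cite[Remark~4.3]{Li}.

The two properties are in fact the ends of one scale.  For $1\le r\le N$ put
\begin{equation}
 Z_r(g)=\max_{1\le\rank X\le r}
 \#\{\lambda\in\Z_N^2:\mathcal Q_g(X)(\lambda)=0\}.
\end{equation}
Since $\mathcal Q_g(xy^*)$ is a product of two linear measurements, $g$ is full
spark exactly when $Z_1(g)=2N-2$.  By \cite[Proposition~2.4]{Li},
$\alpha(g)>0$ exactly when $Z_N(g)=N^2-1$.  In both cases $Z_r(g)$ equals
$r(2N-r)-1$, the projective dimension of the matrices of rank at most $r$,
which is the least possible value.  We ask what happens at the ranks in
between.  Rank two already combines erasures with phase retrieval, because $g$
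does phase retrieval from every set of more than $Z_2(g)$ points.  Unlike the
two ends, the intermediate ranks depend on the arithmetic of $N$.

\begin{theorem}[Least-prime-factor law]
\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $N\ge2$.
\begin{enumerate}
\item No window does phase retrieval from $\Z_N\times p\Z_N$.  In particular,
$Z_r(g)\ge N^2/p$ for every $g$ and every $r\ge2$.
\item There is an explicit algebraic full-spark window $g$, with
$\alpha(g)\ge\frac{47}{162}N^{-3/2}$, such that
\begin{align}
 Z_r(g)&\le324\,r^2\,\frac{N^2}{p}\qquad(1\le r\le N),
 \label{eq:main-r}\\
 Z_2(g)&\le\left(1+C\Bigl(\frac pN\Bigr)^{1/9}\right)\frac{N^2}{p}.
 \label{eq:main-2}
\end{align}
If $N$ is a sufficiently large prime, then $Z_2(g)<30N$.
\end{enumerate}
These upper bounds on $Z_r$ also hold for all windows outside a proper real
algebraic subset of $\C^N$.
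\end{theorem}

\begin{remark}[Prime and composite dimensions]
For prime $N$ and fixed $r$, the bound \eqref{eq:main-r} is linear in $N$, as
the dimension count predicts.  For composite $N$ we have $N^2/p\ge N^{3/2}$, so
that prediction fails by a power of $N$, and \eqref{eq:main-2} matches the
lower bound up to a factor $1+O(N^{-1/18})$.
\end{remark}

Part (1) is the finite form of a construction of Grohs and Liehr
\cite[Theorem~3.1]{GL}, which extends Gaussian examples of Alaifari and
Wellershoff \cite{AW}.  Our contribution is part (2).  For comparison, Conca,
Edidin, Hering and Vinzant \cite{CEHV} showed that $4N-4$ generic vectors do
phase retrieval, but they vary the vectors independently.  Here all $N^2$
vectors depend on only $N$ complex parameters.  Salanevich \cite{Sal} obtains
Gabor phase retrieval from $O(N\log N)$ intensities, using auxiliary windows and
a designed sampling set.  Bartusel \cite{Bar} allows many ambiguity coefficients
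to vanish and keeps all the intensities.  Theorem~\ref{thm:main} treats one
window, arbitrary sampling sets and higher ranks.

The proof replaces $g$ and $\bar g$ by independent windows, in the spirit of
\cite{CEHV}, and degenerates them at different speeds.  The first becomes the
monomial window $s^{j^2}$ of \cite{Mal}.  The second becomes a periodized
Gaussian, whose link with theta functions is developed in \cite{ABHLS}.  The
leading term of each row $\{k\}\times\Z_N$ of measurements is then a polynomial
evaluated at the $N$th roots of unity, and it has few terms on average.  The
main difficulty is that this polynomial can vanish at all of those roots.  We
show that this happens in at most a proportion $1-1/r+O(N^{-1/2})$ of the rows.
A symplectic change of coordinates spreads the zeros evenly enough that the
other rows control their number.

Section~\ref{sec:reduction} proves part (1) and reduces part (2) to a statement
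about subsets of $\Z_N^2$.  Section~\ref{sec:degeneration} carries out the
degeneration, and Section~\ref{sec:counting} counts the zeros.
Section~\ref{sec:consequences} gives the consequences for erasures and matrix
recovery.  Throughout, $H=N/p$.

\section{The subgroup obstruction and algebraic regularization}
\label{sec:reduction}

\begin{proposition}[Subgroup obstruction]
\label{prop:obstruction}
For every $g\neq0$ there are $x,y\in\C^N$ with $xx^*\ne yy^*$ such that
$\mathcal Q_g(xx^*-yy^*)$ vanishes on $\Z_N\times p\Z_N$.
\end{proposition}

\begin{proof}
Put $f_m(j)=g(m-j)$ and
$c_m=\sum_j\overline{g(m-j)}\,\omega^{\ell j}g(j-k)$.  The substitution
$j\mapsto m+k-j$ gives $c_m=\omega^{\ell(m+k)}\overline{c_m}$.  If
$p\mid\ell$, then $\omega^{\ell H}=1$, so $c_0\overline{c_H}$ is real.  Hence
$x=f_0+if_H$ and $y=f_0-if_H$ have the same intensities on $\Z_N\times p\Z_N$.
This proves the claim if $f_0$ and $f_H$ are independent.  Otherwise $g$ is an
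eigenvector of the nonscalar operator $W_{H,0}$, which commutes with
$W_{k,\ell}$ when $p\mid\ell$.  All these $W_{k,\ell}g$ then lie in one proper
eigenspace.  Take $x\ne0$ orthogonal to it and $y=0$.
\end{proof}

For vectors $g,h$ and a matrix $X$ over any field containing $\C$, define
\begin{equation}
 \mathcal Q_{g,h}(X)(k,\ell)=h^{\mathsf T}W_{k,\ell}^{-1}XW_{k,\ell}\,g
 =\sum_{i,j\in\Z_N}h(i-k)X_{ij}\,g(j-k)\,\omega^{\ell(j-i)}.
 \label{eq:Qgh}
\end{equation}
Thus $\mathcal Q_g=\mathcal Q_{g,\bar g}$.  Call $\Lambda\subset\Z_N^2$
\emph{$r$-deficient} if for all $g,h\in\C^N$ there is a nonzero $X$ of rank at
most $r$ with $\mathcal Q_{g,h}(X)=0$ on $\Lambda$.  By elimination theory, the
same then holds over every algebraically closed field containing $\C$.

The next proposition adapts \cite[Theorem~2.1]{Li}, with resultants in place of
determinants.  Put $D=N^{3N^2}$ and $q=D^{2N}$.

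\begin{proposition}[Regularization in all ranks]
\label{prop:regularization}
Let $b$ be an algebraic unit vector and let $0<\beta\le\alpha(b)$.  Let $F$ be
the number field generated by $i$, $\omega$ and the coordinates of $b$ and
$\bar b$.  Let $\varrho$ be the least prime unramified in $F$ for which
$\xi=\varrho^{-1/q}\le\beta/16$, and set
\[
 g(j)=b(j)+\xi^{D^{2j}}+i\,\xi^{D^{2j+1}},\qquad 0\le j<N.
\]
Then $g$ is full spark and $\alpha(g)\ge\frac{47}{81}\alpha(b)$.  Moreover, the
zero set of $\mathcal Q_g(X)$ is $r$-deficient whenever $1\le\rank X\le r$.
This last property holds for all windows outside a proper real algebraic set.
\end{proposition}

\begin{proof}
The matrices of rank at most $r$ form a projective variety $V$ of some dimension
$e<N^2$.  It is cut out by forms of degree at most $N$, so $\deg V\le N^{N^2}$.
Its Chow form is a polynomial over $\Q$ in $e+1$ linear forms, of degree
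$\deg V$ in each, which vanishes exactly when they have a common zero on $V$.

Suppose that $\Lambda$ is not $r$-deficient.  For some $(g_0,h_0)$ the forms
$\mathcal Q_{g_0,h_0}(\cdot)(\lambda)$, $\lambda\in\Lambda$, have no common zero
on $V$, and neither do $e+1$ general rational combinations of them.  Insert the
same combinations, with $(g,h)$ variable, into the Chow form.  We obtain a
nonzero $\Phi_{\Lambda,r}\in\Q(\omega)[g,h]$ of degree at most
$2N^{N^2+2}<D$, which vanishes whenever $\mathcal Q_{g,h}(X)=0$ on $\Lambda$ for
some $X\in V$.  The equations $\Phi_{\Lambda,r}(g,\bar g)=0$ define the
exceptional set.

Let $\Phi$ be one of these polynomials or an $N\times N$ Gabor determinant.  The
latter is a nonzero polynomial in $g$ by \cite{Mal}.  Then
$\Phi(b+x+iy,\bar b+x-iy)$ is a nonzero polynomial over $F$ in $x,y$, of degree
less than $D$.  Setting $x_j=T^{D^{2j}}$ and $y_j=T^{D^{2j+1}}$ keeps its
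monomials distinct and gives a nonzero polynomial in $T$ of degree less than
$q$.  Eisenstein's criterion at a prime above $\varrho$ gives $[F(\xi):F]=q$.
Hence $\Phi(g,\bar g)\ne0$.

Finally, $\varepsilon=\norm{g-b}_2\le2\xi\le\alpha(b)/8$.  As in \cite{Li},
\[
 \alpha(g)\ge\frac{\alpha(b)-2\varepsilon-\varepsilon^2}{(1+\varepsilon)^2}
 \ge\frac{47}{81}\alpha(b).\qedhere
\]
\end{proof}

It remains to bound the size of a deficient set.  Write $\E$ for the average over
$k\in\Z_N$, and put $\norm f^2=\E|f|^2$ and
$\mathcal A_Rf(k)=R^{-1}\sum_{a=0}^{R-1}f(k+a)$.  For $\Lambda\subset\Z_N^2$ let
\[
 \Lambda_k=\{\ell:(k,\ell)\in\Lambda\},\qquad
 \rho_k=\frac{|\Lambda_k|}{H},\qquad
 \bar\rho=\E\rho=\frac{|\Lambda|}{N^2/p}.
\]

\begin{lemma}[Balancing the rows]
\label{lem:balance}
Let $R\ge1$ be an integer and let $\varepsilon\ge0$.  Every $r$-deficient set
can be replaced by an $r$-deficient set of the same size for which
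\[
 \norm{\rho-\bar\rho}^2+\varepsilon R\norm{\mathcal A_R\rho-\bar\rho}^2
 \le(1+2\varepsilon)\bar\rho.
\]
\end{lemma}

\begin{proof}
For each $\sigma\in SL_2(\Z_N)$ there is a unitary $Y$ with $YW_\lambda Y^{-1}$
proportional to $W_{\sigma\lambda}$ for all $\lambda$.  Indeed, the Fourier
transform and multiplication by the Chu chirp of \cite{Li} realize the two
standard generators.  Since
\[
 \mathcal Q_{Yg,\bar Yh}(YXY^{-1})(\sigma\lambda)=\mathcal Q_{g,h}(X)(\lambda),
\]
the set $\sigma\Lambda$ is $r$-deficient whenever $\Lambda$ is.

Choose $\sigma$ uniformly at random, with first row $\sigma_1$, and let $\rho$
belong to $\sigma\Lambda$.  Its $j$th Fourier coefficient is $\psi(j\sigma_1)$,
where
\[
 \psi(\mu)=\frac1{NH}\sum_{\lambda\in\Lambda}\omega^{-\mu\cdot\lambda},
 \qquad \sum_{\mu\in\Z_N^2}|\psi(\mu)|^2=p\bar\rho.
\]
If $j\ne0$ has order $d$, then $d\ge p$, and $j\sigma_1$ is uniform among the
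$J(d)$ elements of order $d$ in $\Z_N^2$.  The Euler product for $J(d)$ gives
$J(d)\ge d\varphi(d)$ and $J(d)\ge d^2/2$.  There are $\varphi(d)$ such $j$, so
$\norm{\rho-\bar\rho}^2$ has mean at most $\bar\rho$.

By Parseval on $\Z_d$, the squared moduli of the Fourier multipliers of
$\mathcal A_R$ at these $j$ have sum at most $R'(d-R')/R^2\le d/R$, where $R'$
is the remainder of $R$ modulo $d$.  Since $d/(RJ(d))\le2/(pR)$, the mean of
$\norm{\mathcal A_R\rho-\bar\rho}^2$ is at most $2\bar\rho/R$.  Some $\sigma$
therefore satisfies the stated inequality.
\end{proof}

\section{Degenerate windows}
\label{sec:degeneration}

In this section $r\ge2$ and $\Lambda$ is a fixed $r$-deficient set.

\subsection{Reduction to theta series}

Let $K$ be the field of Hahn series in $t$ with complex coefficients and real
exponents.  It is algebraically closed, and it is complete for the valuation
$v$ given by the lowest exponent.  For $u\in K^N$ put $v(u)=\min_nv(u(n))$ and
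\[
 \theta_u(z)=\sum_{n\in\Z}u(n)\,t^{n^2}z^n.
\]

\begin{lemma}[Row equations]
\label{lem:rows}
There are a subspace $U\subset K^N$ of dimension at most $r$, an $N$-periodic
sequence of nonzero vectors $u_j\in U$, and finite nonempty sets $B_k\subset\Z$
such that
\begin{equation}
 B_{k+N}=B_k+N,\qquad \max B_k\le\min B_{k+1}\qquad(k\in\Z),
 \label{eq:ordered}
\end{equation}
and such that, with $j_k=\min B_k$, the series
\begin{equation}
 w_k(z)=\sum_{j\in B_k}(t^{2k}z)^{j_k-j}\,\theta_{u_j}(z)
 \label{eq:wk}
\end{equation}
vanishes at $z=t^{-2k}\omega^{-\ell}$ for every $\ell\in\Lambda_k$.
\end{lemma}

\begin{proof}
Work over the algebraically closed field of Puiseux series in $s$ with
coefficients in $K$, and take
\[
 g(j)=s^{j^2}\quad(0\le j<N),\qquad h(i)=\sum_{n\equiv i\ (N)}t^{n^2}.
\]
Some nonzero $X$ of rank at most $r$ has $\mathcal Q_{g,h}(X)=0$ on $\Lambda$.
Write each nonzero column of $X$ as $s^{c_j}u_j$ plus higher powers of $s$, with
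$0\ne u_j\in K^N$.  Columns with independent leading vectors are independent, so
the $u_j$ span a space $U$ of dimension at most $r$.  For a zero column put
$c_j=\infty$ and take any nonzero $u_j\in U$.  Extend $c_j$ and $u_j$
periodically.

Let $B_k$ be the set of minimizers of $c_j+(j-k)^2$ over $j\ge k$.  By
periodicity, $B_k\subset[k,k+N)$ and $B_{k+N}=B_k+N$.  Suppose that $j\in B_k$,
$j'\in B_{k+1}$ and $j'<j$.  Both indices are admissible in both minimizations,
and adding the two inequalities gives $j\le j'$.  This contradiction proves
\eqref{eq:ordered}.

For $\zeta=\omega^{-\ell}$ we have
$\sum_{i\in\Z_N}h(i-k)u(i)\zeta^i=t^{k^2}\theta_u(t^{-2k}\zeta)$.  The
coefficient of $s^{c_{j_k}+(j_k-k)^2}$ in \eqref{eq:Qgh} is therefore
$t^{k^2}\zeta^{-j_k}w_k(t^{-2k}\zeta)$.
\end{proof}

Call $m_k=\max B_k-\min B_k$ the \emph{width} of row $k$.  By
\eqref{eq:ordered},
\begin{equation}
 \E m_k\le1.
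 \label{eq:width}
\end{equation}

\subsection{Sparsity of the leading terms}

For $R\ge0$ let
\[
 S_R=\sum_{a=0}^Rz^{-a}\{\theta_u:u\in U\}.
\]
The operator $\mathcal Tw(z)=t^{N^2}z^Nw(t^{2N}z)$ acts on the $a$th summand as
the scalar $t^{-2aN}$.  Hence the sum is direct, and $w_k$ is a nonzero element
of $S_R$ whenever $m_k\le R$.

For a nonzero $w=\sum w[n]z^n\in S_R$ and $x\in\Z$, put
\[
 v_x(w)=\min_n\bigl\{v(w[n])-2xn+x^2\bigr\}.
\]
Finitely many $n$ attain the minimum.  The \emph{initial form}
$\ini_xw\in\C[z^{\pm1}]$ keeps those terms and replaces each $w[n]$ by its
leading coefficient.  Let $\nu_x(w)$ be the lowest exponent of $\ini_xw$.  Taking
the lowest power of $t$ in Lemma~\ref{lem:rows} gives
\begin{equation}
 (\ini_kw_k)(\omega^{-\ell})=0\qquad(\ell\in\Lambda_k).
 \label{eq:initial-zero}
\end{equation}

If some series have independent initial forms, then every nontrivial
$K$-combination of them is nonzero, and its initial form is a $\C$-combination of
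theirs.  Gaussian elimination gives a basis $f_1,\dots,f_d$ of $S_R$ and
exponents $n_i$ such that $n_i$ occurs in $\ini_xf_i$ and $f_j[n_i]=0$ for
$j>i$.  So the initial forms at $x$, together with zero, make up a complex vector
space of dimension
\[
 d=\dim S_R\le(R+1)r.
\]
In particular, $\nu_x$ takes exactly $d$ values $a_1(x)<\dots<a_d(x)$ on $S_R$.
The next lemma is a version of the monotonicity of vanishing sequences for limit
linear series \cite{EH}.

\begin{lemma}[Few terms on average]
\label{lem:sparse}
We have $a_i(k)\le a_i(k+1)$ and $a_i(k+N)=a_i(k)+N$.  For nonzero $w\in S_R$,
every exponent of $\ini_kw$ lies in $\bigcup_i[a_i(k),a_i(k+1)]$.  Thus
$\ini_kw$ has at most $d+\delta_k$ terms, where
\[
 \delta_k=\sum_{i=1}^d\bigl(a_i(k+1)-a_i(k)\bigr),\qquad \E\delta_k=d.
\]
\end{lemma}

\begin{proof}
Periodicity follows from $\ini_{k+N}\mathcal Tw=z^N\ini_kw$.  Let
$b_1<\dots<b_d$ be the highest exponents of the initial forms at $k$.  The forms
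supported in $[a_i(k),\infty)$ and those supported in $(-\infty,b_i]$ make up
spaces of dimensions $d-i+1$ and $i$.  These meet nontrivially, so
$a_i(k)\le b_i$.

If $n$ occurs in $\ini_kw$ and $n'$ occurs in $\ini_{k+1}w$, adding the two
minimality inequalities gives $n\le n'$.  Now $S_R$ has a subspace of dimension
$d-i+1$ on which the highest exponent at $k$ is at least $b_i$, and a subspace of
dimension $i$ on which $\nu_{k+1}\le a_i(k+1)$.  A common nonzero element shows
that $b_i\le a_i(k+1)$.

Finally, let $n$ occur in an initial form at $k$, and take the largest $i$ with
$a_i(k)\le n$.  If $b_i<n$, the forms supported below $n$ and those supported
above $n$ make up spaces of dimensions at least $i$ and $d-i$.  Together they
span all initial forms, so $n$ could not occur.  Hence $n\le b_i\le a_i(k+1)$.
\end{proof}

\subsection{Null rows}

Call row $k$ \emph{null} if $\ini_kw_k$ vanishes at every $N$th root of unity.
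For such a row \eqref{eq:initial-zero} says nothing about $\Lambda_k$.  We show
that a narrow null row usually forces an increase in a sequence which takes only
$r$ values.

\begin{lemma}[Proportion of null rows]
\label{lem:null}
A row of width zero is never null.  If $N\ge64$, the number of null rows in a
period is at most $(1-1/r)N+9\sqrt N$.
\end{lemma}

\begin{proof}
Terms of $\ini_k\theta_u$ whose exponents agree modulo $N$ have equal
coefficients, so they do not cancel modulo $z^N-1$.  This gives the first claim.

Put $L=\lceil\sqrt N\rceil$, so that $8\le L\le\frac98\sqrt N$ and $6L\le N$.
Divide the rows $0\le k<N$ into at most $L$ blocks $[x,x+L)\cap[0,N)$, with
$x=0,L,2L,\dots$.  For nonzero $u\in U$, let $\tilde u\in\C^N$ be the coefficient
of $t^{v(u)}$ in $u$.  Call the block at $x$ \emph{bad} if some $\tilde u$
vanishes at all $n$ with $|n-x|\le N/2-3L$, and \emph{good} otherwise.

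Such a $\tilde u$ is supported in the open arc of radius $3L$ about $x+N/2$
modulo $N$, and each residue lies in at most seven of these arcs.  The vectors
$\tilde u$ span a space of dimension at most $r$, so there are at most $r$
residues which together meet the support of every $\tilde u$.  Hence at most $7r$
blocks are bad.

Let $k$ be a null row with $m_k\le2$ in a good block at $x$.  Put $e=k-x$ and
$\gamma=\min_{j\in B_k}v(u_j)$.  Let $f_j$ be the summands in \eqref{eq:wk}.
With $a=j-j_k\in\{0,1,2\}$, we have for every integer $x'$
\begin{equation}
 v(f_j[n])-2x'n+x'^2=v(u_j(n+a))+(n+a-x')^2-2a(k-x').
 \label{eq:summand}
\end{equation}
Take $x'=x$ and an index $j$ with $v(u_j)=\gamma$.  Since the block is good,
\begin{equation}
 \min_jv_x(f_j)\le\gamma+(N/2-3L)^2.
 \label{eq:large-summand}
\end{equation}

Next put $\chi(n)=v(w_k[n])-2kn+k^2-\gamma$.  By \eqref{eq:summand} with $x'=k$,
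we have $\chi(n)\ge(|n-k|-2)^2$ when $|n-k|\ge2$.  Since the row is null,
$\ini_kw_k$ has two distinct exponents which agree modulo $N$.  One of them
satisfies $|n-k|\ge N/2$, and it minimizes $\chi$.  Therefore, for every $n$,
\[
 \chi(n)\ge(y-2)^2,\qquad y=\max\{|n-k|,N/2\}.
\]
Using $0\le e<L$, we obtain
\begin{align*}
 v(w_k[n])-2xn+x^2-\gamma&=\chi(n)+2e(n-k)+e^2\ge(y-2-e)^2-4e\\
 &\ge(N/2-2-L)^2-4L>(N/2-3L)^2.
\end{align*}
The last step holds because $(2L-2)(N-4L-2)\ge(2L-2)^2>4L$.

Comparison with \eqref{eq:large-summand} gives $v_x(w_k)>\min_jv_x(f_j)$.  So the
initial forms at $x$ of the summands of least valuation add up to zero, and two
of them have the same lowest exponent.  That is,
\[
 \nu_x(\theta_{u_j})-j=\nu_x(\theta_{u_{j'}})-j'
 \qquad\text{for some }j<j'\text{ in }B_k.
\]
Hence the sequence $j\mapsto\nu_x(\theta_{u_j})$ strictly increases along some
edge $[j,j+1]$ of the interval $I_k=[\min B_k,\max B_k]$.  This sequence depends
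only on the block, and it takes at most $r$ values.

Now mark one edge of $I_k$ for each of the $n_0$ null rows in $[0,N)$.  If
$m_k\ge3$, mark an edge which is neither the first nor the last.  If $m_k\le2$
and the block is good, mark an edge of increase.  Otherwise mark any edge.  By
\eqref{eq:ordered}, the marked edges are distinct, are ordered like their rows,
and lie among the $N$ edges of $[j_0,j_0+N]$.

A \emph{run} is a maximal string of adjacent marked edges from one block.  In a
good block, a run is a single edge or consists of edges of increase, so its
length is at most $r-1$.  Every run is followed by an unmarked edge or is the
last run of its block, so there are at most $N-n_0+L$ runs.  Thus
\[
 n_0\le(r-1)(N-n_0+L)+7rL,
\]
which gives $n_0\le(1-1/r)N+8L\le(1-1/r)N+9\sqrt N$.
\end{proof}

\section{The size of deficient sets}
\label{sec:counting}

\subsection{A bound in every rank}

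Consider a Laurent polynomial with at most $m$ terms which does not vanish at all
$N$th roots of unity.  It is nonzero at $N/m$ or more of them \cite{DS}.  It also
vanishes at no more than $(m-1)H$ of them.  For $m\le p$ this is Meshulam's
inequality \cite[Theorem~1.2]{Mes} for the consecutive divisors $1$ and $p$, and
for $m>p$ it is trivial.  The prime case is Tao's uncertainty principle
\cite{Tao}.

\begin{theorem}[Deficient sets of any rank]
\label{thm:all-ranks}
Let $r\ge2$ and let $\Lambda$ be $r$-deficient.  Then $|\Lambda|\le324r^2N^2/p$.
If $N\ge324r^2$, then
\[
 |\Lambda|<16r^2\frac{N^2}p
 \qquad\text{and}\qquad
 |\Lambda|\le\Bigl(1-\frac1{36r^3}\Bigr)N^2.
\]
If $r=2$ and $N$ is sufficiently large, then $|\Lambda|<30N^2/p$.
\end{theorem}

\begin{proof}
If $N<324r^2$, the first bound exceeds $N^2$.  Assume $N\ge324r^2$.  By
Lemma~\ref{lem:balance} we may suppose that
$\norm{\rho-\bar\rho}^2\le\bar\rho$.

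Let $G$ be the set of non-null rows of width at most one.  By \eqref{eq:width},
there are no more rows of width at least two than rows of width zero, and the
latter all lie in $G$.  So $G$ contains at least half of the non-null rows, and
Lemma~\ref{lem:null} gives
\begin{equation}
 |G|\ge\frac12\Bigl(\frac Nr-9\sqrt N\Bigr)\ge\frac N{4r}.
 \label{eq:G}
\end{equation}
Put $\tau=N/|G|$.  By Lemma~\ref{lem:sparse} with $R=1$, the average over
$k\in G$ of the number of terms of $\ini_kw_k$ is at most
$2r+2r\tau\le9r^2$.  By \eqref{eq:initial-zero}, the first uncertainty inequality
and convexity, $\Lambda$ omits at least $|G|N/(9r^2)\ge N^2/(36r^3)$ points.

By the second uncertainty inequality, the average of $\rho$ over $G$ is at most
$2r-1+2r\tau$.  By Cauchy--Schwarz it is at least
$\bar\rho-\sqrt{\tau\bar\rho}$.  Hence
\begin{equation}
 \bar\rho-\sqrt{\tau\bar\rho}\le2r-1+2r\tau\le9r^2.
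 \label{eq:rho-bound}
\end{equation}
If $\bar\rho\ge16r^2$, then $\sqrt{\tau/\bar\rho}\le1/(2\sqrt r)<3/8$, and the
left side exceeds $10r^2$.  So $\bar\rho<16r^2$.

For $r=2$, \eqref{eq:G} gives $\tau\le4+o(1)$.  Then \eqref{eq:rho-bound} gives
$\bar\rho\le(1+\sqrt{20})^2+o(1)$, and $(1+\sqrt{20})^2<30$.
\end{proof}

\subsection{The sharp constant in rank two}

In rank two the exponents of an initial form gather in at most two clusters.  To
see this we multiply by monomials and count dimensions, as in Steinmetz's method
for moving targets \cite{Ste}.  We then apply a theorem of Beukers and Smyth
\cite{BS}: if $f\in\C[x^{\pm1},y^{\pm1}]$ has a Newton polygon of area $V>0$ and
has no binomial factor, then $f$ vanishes at no more than $22V$ pairs of roots of
unity.  All implied constants below are absolute.

\begin{lemma}[Two clusters]
\label{lem:clusters}
Let $r=2$ and $R\ge1$.  There are $\phi:\Z_N\to[0,1]$ and
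$\eta:\Z_N\to[0,\infty)$ with
\[
 \E|\phi_{k+1}-\phi_k|\le2/H,\qquad \E\eta=O(R/H),
\]
such that every row of width at most $R$ satisfies
\[
 \phi_k\le\eta_k\quad\text{if it is null},\qquad
 \rho_k\le\phi_k+\eta_k\quad\text{if it is not}.
\]
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:sparse} for $S_R$.  Each $a_i(k)$ is within
$2R$ of $a_1(k)$ or of $a_d(k)$.  Otherwise, multiplication by
$1,z^{-1},\dots,z^{-2R}$ would give $6R+3$ values of $\nu_k$ on $S_{3R}$, whose
dimension is at most $6R+2$.  Put
\begin{gather*}
 n_k=a_d(k)-a_1(k)-2R,\qquad \Delta_k=2R+\delta_k,\\
 \phi_k=\min\{1,\operatorname{dist}(n_k,N\Z)/H\},\qquad \eta_k=23\Delta_k/H.
\end{gather*}
Lemma~\ref{lem:sparse} gives $\E|n_{k+1}-n_k|\le2$ and $\E\Delta_k\le4R+2$,
which prove the two average bounds.

Fix a row with $m_k\le R$, and write $\Delta=\Delta_k$.  By the same lemma,
\[
 \ini_kw_k=z^{a_1(k)}\bigl(P(z)+z^{n_k}Q(z)\bigr)
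\]
for polynomials $P,Q$ of degree at most $\Delta$, not both zero.  On the $N$th
roots of unity we may replace $n_k$ by a residue $n$ with $|n|\le N/2$.  If
$|n|>\Delta$, the exponents of $P$ and $z^nQ$ are pairwise distinct modulo $N$,
so the row is not null.  This proves the claim for null rows.

Suppose that the row is not null.  Then $P+z^nQ$ is nonzero and has at most
$|n|+\Delta$ nonzero roots.  By \eqref{eq:initial-zero}, it remains to show that
at most $H+23\Delta$ of them are $N$th roots of unity.  This is clear if $PQ=0$.
Otherwise divide $P$ and $Q$ by their greatest common divisor, which accounts for
at most $\Delta$ roots.

If $P$ and $Q$ are now monomials, the remaining roots lie in one coset of a
subgroup of the $N$th roots of unity.  The subgroup is proper because the row is
not null, so it has at most $H$ elements.  If they are not both monomials,
$P(x)+yQ(x)$ is irreducible and has at least three terms, so it has no binomial
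factor.  Its Newton polygon has area in $(0,\Delta]$.  Each remaining root
$\zeta$ gives a zero $(\zeta,\zeta^n)$, so there are at most $22\Delta$ of them.
\end{proof}

Null rows can contain many points of $\Lambda$.  However, they essentially occur
only where $\phi$ is small, and $\phi$ varies too slowly to correlate with a
balanced set.

\begin{theorem}[Deficient sets of rank two]
\label{thm:rank-two}
Every $2$-deficient set satisfies
\[
 |\Lambda|\le\bigl(1+O(H^{-1/9})\bigr)\frac{N^2}{p}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:all-ranks} gives $\bar\rho=O(1)$, so we may assume that
$H\ge64$ and $\bar\rho>1$.  Put $\varepsilon=H^{-1/9}$ and
$R=\lceil\varepsilon^{-5}\rceil$, so that $R/H=O(\varepsilon^4)$.  By
Lemma~\ref{lem:balance} we may suppose that
\[
 \norm{\rho-\bar\rho}\le\sqrt{\bar\rho}+O(\varepsilon),\qquad
 \norm\rho=O(1),\qquad
 \norm{\mathcal A_R\rho-\bar\rho}=O(\varepsilon^2).
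\]
Take $\phi$ and $\eta$ from Lemma~\ref{lem:clusters}, so that
$\E\eta=O(\varepsilon^4)$.  By \eqref{eq:width}, the rows of width greater than
$R$ have density at most $\varepsilon^5$.  By Cauchy--Schwarz they contribute
$O(\varepsilon^2)$ to $\E\rho$.

Among the other rows, $\rho_k\phi_k\le\phi_k+\eta_k$ in the non-null case, and
$\rho_k\phi_k\le\rho_k\sqrt{\eta_k}$ in the null case.  Therefore
\[
 \E[\rho\phi]\le\E\phi+O(\varepsilon^2).
\]
On the other hand,
$\norm{\phi-\mathcal A_R^*\phi}^2\le\E|\phi-\mathcal A_R^*\phi|\le2R/H$, so
\[
 \E[\rho\phi]-\bar\rho\,\E\phi
 =\E[(\mathcal A_R\rho-\bar\rho)\phi]+\E[\rho(\phi-\mathcal A_R^*\phi)]
 =O(\varepsilon^2).
\]
Together these give
\begin{equation}
 (\bar\rho-1)\,\E\phi=O(\varepsilon^2).
 \label{eq:phi-small}
\end{equation}

Let $\mathcal N$ be the set of null rows.  By Lemma~\ref{lem:null} its density is
at most $\frac12+O(\varepsilon)$.  Hence
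\[
 \E[\rho\mathbf 1_{\mathcal N}]
 =\bar\rho\,\E\mathbf 1_{\mathcal N}
 +\E\bigl[(\rho-\bar\rho)(\mathbf 1_{\mathcal N}-\tfrac12)\bigr]
 \le\frac{\bar\rho+\sqrt{\bar\rho}}2+O(\varepsilon).
\]
Lemma~\ref{lem:clusters} also gives
$\bar\rho\le\E\phi+\E[\rho\mathbf 1_{\mathcal N}]+O(\varepsilon^2)$.  It follows
that
\[
 \E\phi\ge\frac{\bar\rho-\sqrt{\bar\rho}}2-O(\varepsilon)
 \ge\frac{\bar\rho-1}4-O(\varepsilon).
\]
With \eqref{eq:phi-small}, this yields
$(\bar\rho-1)^2\le O(\varepsilon)(\bar\rho-1)+O(\varepsilon^2)$.  Thus
$\bar\rho\le1+O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is Proposition~\ref{prop:obstruction}.  The normalized constant--Chu
seed $b$ of \cite[Theorem~3.1]{Li} is algebraic and has
$\alpha(b)\ge\frac12N^{-3/2}$.  Apply Proposition~\ref{prop:regularization} with
$\beta=\frac12N^{-3/2}$.  For the resulting window, and for a generic window,
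every zero set counted by $Z_r$ is $r$-deficient.
Theorems~\ref{thm:all-ranks} and~\ref{thm:rank-two} give the bounds for $r\ge2$,
and full spark gives the bound for $r=1$.
\end{proof}

\section{Erasure and recovery consequences}
\label{sec:consequences}

Let $m(N)$ be the least $m$ for which some window does phase retrieval from
\emph{every} $m$-element subset of $\Z_N^2$.  The best window then tolerates
exactly $N^2-m(N)$ arbitrary erasures.

\begin{corollary}[Erasure threshold]
For composite $N$,
\[
 \frac{N^2}p<m(N)\le\bigl(1+O(N^{-1/18})\bigr)\frac{N^2}p.
\]
For all sufficiently large primes $N$, we have $m(N)\le30N$.  In particular,
along a sequence of dimensions, a proportion $1-o(1)$ of arbitrary erasures can
be tolerated if and only if $p\to\infty$.
\end{corollary}

\begin{proof}
If $x$ and $y$ have equal intensities at more than $Z_2(g)$ points, then
$xx^*=yy^*$.  Apply Theorem~\ref{thm:main}, noting that $p\le\sqrt N$ for
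composite $N$.
\end{proof}

\begin{corollary}[Low-rank recovery from arbitrary measurements]
Let $g$ be the window of Theorem~\ref{thm:main}.  Any set of more than
$1296r^2N^2/p$ values of $\mathcal Q_g(X)$ determines $X$ among the matrices of
rank at most $r$.  If $N\ge1296r^2$, then $X$ is also determined after any
erasure of fewer than $N^2/(288r^3)$ values, whatever the value of $p$.
\end{corollary}

\begin{proof}
A difference of two such matrices has rank at most $2r$.  Apply
Proposition~\ref{prop:regularization} and Theorem~\ref{thm:all-ranks}.
\end{proof}

\begin{remark}[Other seeds]
Proposition~\ref{prop:regularization} accepts any algebraic seed with positive
margin.  The divisor-sensitive and squarefree margin bounds of \cite{Li} can
therefore be combined with the same bounds on $Z_r$.
\end{remark}

\begin{remark}[Scope of the results]
These are uniqueness statements, and we prove no stability estimate after
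erasures.  The windows are given by a deterministic formula, but their algebraic
degree is far too large for computation.  The order $N^2/p$ is sharp for each
fixed $r\ge2$, while the dependence on $r$ remains open.  For prime $N$ we obtain
only
\[
 r(2N-r)-1\le\min_gZ_r(g)\le324r^2N,
\]
and we do not know whether the lower bound is always attained.
\end{remark}

\end{document}
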